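\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\BBin}{\mathrm{BetaBin}}
\newcommand{\Beta}{\mathrm{Beta}}
\newcommand{\prd}{p^{\mathrm{rd}}}
\newcommand{\vprd}{\mathbf{p}^{\mathrm{rd}}_{\uparrow}}

\title{The distribution of class conditional conformal p-values\\
by averaging over splits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal p-values that share a calibration set are dependent, and their
joint law determines how sharply they can be combined. Fermanian, Hebiri and
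Salmon showed that for exchangeable scores, with ties allowed, the sorted
randomized p-values are uniform over all nondecreasing trajectories and have
Beta-Binomial marginals. We prove this theorem in full from two observations.
First, each trajectory is produced by exactly one split of the pooled sample
into calibration and test points, so one expectation gives the uniform law.
Second, this law still holds when all the scores are tied, and in that case
the marginals are Beta-Binomial by definition. The proof needs no urn model,
no law of the rank vector, and no enumeration of trajectories.
\end{abstract}

\section{Introduction}

Conformal prediction assesses a candidate label by comparing the score of a
new observation with calibration scores \citep{vovk}. When an item is observed
several times, as with several photographs of one plant, each label receives
several p-values. \citet{fhs} combine them into prediction sets with class
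conditional coverage. Their guarantees rest on one theorem, which identifies
the law of the sorted p-values of the true label. This note gives a simpler
proof of that theorem.

\paragraph{Setting.}
The data are $n$ labeled calibration points and $m\ge1$ observations
$X_{n+1},\dots,X_{n+m}$ with a common label $Y_{n+1}$. Let $s$ be a
real-valued score function. Throughout, $y$ is any label with
$\Prob(Y_{n+1}=y)>0$, and the number $n_y\ge1$ of calibration points with that
label is fixed. We write $S_1^y,\dots,S_{n_y}^y$ for their scores and
$S_{n+j}(y)=s(X_{n+j},y)$ for the test scores.

\paragraph{Notation.}
We put $[r]=\{1,\dots,r\}$ and $N=n_y+m$. The $j$-th smallest entry of a
vector $x$ is $x_{(j)}$. The lexicographic order on $\mathbb R^2$ is
$\preceq$: thus $(x,u)\preceq(x',u')$ if $x<x'$, or if $x=x'$ and $u\le u'$.

\paragraph{Contributions.}
The results are known, and our contribution is the way they are proved.

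\textbf{1.} We obtain the joint law, ties included, as the expectation of a
single pathwise identity.

\textbf{2.} We read the marginals off the case of constant scores, where the
tie-breaking variables supply the Beta variable directly.

\textbf{3.} The same specialization gives the law of the empirical coverage.
Hence neither part of the counting lemma of \citet{fhs} is needed.

The statements are in Section~\ref{sec:main} and the complete proofs in
Appendix~\ref{app:proofs}.

\section{Background and related works}

\subsection{Existing proofs}

\citet{fhs} remove ties by adding noise scaled by the smallest nonzero gap
between scores, and check that the perturbed scores yield the randomized
p-values. They then invoke Theorem~A.1 of \citet{gazin}, part of a P\'olya urn
description of conformal p-values, by which the histogram of the p-values is
uniform. A bijection turns histograms into trajectories. The marginals come
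from counting monotone sequences on both sides of a coordinate and recognizing
the Beta-Binomial mass function.

Without ties, the result has a long history. For i.i.d.\ continuous samples
the joint law is that of the block frequencies in \citet{wilks}, and the
marginals are the exceedance laws of \citet{gumbel}; see \citet{holcombe} for
a survey. Conformal versions appear in \citet{lee24}, \citet[Lemma~1]{lee25}
and \citet[Appendix~A]{biscio}.

The simplest earlier proof we know, and the closest to ours, is the rank
argument that can be assembled from these works. After breaking ties, one
shows that the rank vector is uniform over the $N!$ permutations. One deduces
that the test ranks form a uniform $m$-subset, and maps subsets to
trajectories by subtracting $j$ from the $j$-th rank. For the marginals, one
either counts subsets and matches the mass function, or passes to an i.i.d.\
continuous sample and conditions on an order statistic. We keep the
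subtraction of $j$ and the conditioning. One expectation replaces the two
intermediate laws, and the tie-breakers replace the auxiliary sample
(Table~\ref{tab}).

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
 & \textbf{Joint law} & \textbf{Marginals}\\
\midrule
\citet{fhs} & perturbation, urn theorem, bijection & count trajectories\\
Rank argument & law of ranks, law of test ranks, shift & count, or i.i.d.\ model\\
This note & shift, one expectation & set the scores to $0$\\
\bottomrule
\end{tabular}
\caption{The steps of the three proofs.}\label{tab}
\end{table}

\subsection{Origin of the ingredients}

Summing over the splits of a pooled sample is the principle of permutation
tests \citep{pitman}; for $m=1$ it is a usual proof that a conformal rank is
uniform. Ordering pairs made of a score and a uniform variable is a standard
way to break ties (e.g.\ \citealp[Lemma~3.1]{mandap}). The shift by $j$ is the
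textbook relation between ranks and placements
\citep[Section~3.3]{holcombe}, and \citet{fhs} use it for simulation in their
Algorithm~1. Evaluating a distribution-free law on uniform variables is also
standard (\citealp[Proposition~2.2]{gazin}; \citealp[Proposition~3.4]{song}).
Counting uniform points on one side of a random threshold goes back to
\citet{bayes}.

\section{Distribution of the sorted p-values}\label{sec:main}

\paragraph{The two target laws.}
A \emph{trajectory} is an element of
\[
A_{n_y,m}=\bigl\{a\in\{0,\tfrac1{n_y},\dots,1\}^m:\ a_1\le\dots\le a_m\bigr\}.
\]
By definition, $\BBin(r,b,c)$ is the law of a variable that, given
$Q\sim\Beta(b,c)$, is binomial with parameters $r$ and $Q$. For $c=0$ it is
the point mass at $r$. The only fact we need about the Beta law is the
textbook one:
\begin{equation}\label{eq:beta}
\text{the $j$-th smallest of $r$ independent uniforms on $[0,1]$ has law }
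\Beta(j,r-j+1).
\end{equation}
Indeed, choosing the variable that takes the value $q$ and the $j-1$ variables
below it gives the density $r\binom{r-1}{j-1}q^{j-1}(1-q)^{r-j}$.

\paragraph{Joint law and marginals.}
The hypothesis and the p-values are those of \citet{fhs}.

\begin{assumption}\label{ass}
Given $Y_{n+1}=y$, the $N$ scores
$S_1^y,\dots,S_{n_y}^y,S_{n+1}(y),\dots,S_{n+m}(y)$ are exchangeable.
\end{assumption}

Let $U_1^y,\dots,U_{n_y}^y,U_1,\dots,U_m$ be i.i.d.\ uniform on $[0,1]$ and
independent of the data. For $j\in[m]$, set
\begin{equation}\label{eq:p}
\prd_j(y)=\frac1{n_y}\sum_{i=1}^{n_y}
\Bigl[\one\{S_{n+j}(y)<S_i^y\}
+\one\{S_{n+j}(y)=S_i^y\}\,\one\{U_j\le U_i^y\}\Bigr].
\end{equation}
Sorting these values gives a trajectory
$\vprd(y)=(\prd_{(1)}(y),\dots,\prd_{(m)}(y))$.

\begin{theorem}[\citealp{fhs}]\label{thm}
Suppose Assumption~\ref{ass} holds. Then, given $Y_{n+1}=y$:
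\begin{enumerate}
\item[(i)] $\vprd(y)$ is uniform on $A_{n_y,m}$;
\item[(ii)] $n_y\,\prd_{(j)}(y)\sim\BBin(n_y,j,m-j+1)$ for every $j\in[m]$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{app:thm} for the proof. As an illustration, take $n_y=4$ and
$m=3$, and list the seven pooled points from largest to smallest. The only
choice of test points ($\bullet$) and calibration points ($\circ$) that yields
the trajectory $(\frac14,\frac14,\frac34)$ is
\[
\circ\ \bullet\ \bullet\ \circ\ \circ\ \bullet\ \circ\,.
\]
So, whatever the data, exactly one of the $35$ splits of the indices yields
this trajectory. By exchangeability all splits have the same chance of doing
so, and that chance is therefore $1/35$.

\paragraph{Empirical coverage.}
For $\alpha\in(0,1)$ let $k=\lfloor(n_y+1)\alpha\rfloor$. The class
conditional conformal set of $X_{n+j}$ contains $y$ exactly when
$S_{n+j}(y)\le S^y_{(n_y+1-k)}$, where $S^y_{(n_y+1)}=\infty$. Let $B_y$ be
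the number of $j\in[m]$ for which this happens.

\begin{corollary}[\citealp{marques,fhs}]\label{cor}
Suppose Assumption~\ref{ass} holds and let $\beta\sim\BBin(m,n_y+1-k,k)$. Then
\[
\Prob(B_y\ge\ell\mid Y_{n+1}=y)\ge\Prob(\beta\ge\ell)
\qquad\text{for all }\ell\in[m],
\]
with equality when the scores are almost surely distinct.
\end{corollary}

\begin{remark}
\citet{fhs} print this inequality with the events $\{B_y=\ell\}$ and
$\{\beta=\ell\}$. That form fails for constant scores when $k\ge1$ and
$\ell<m$, because then $B_y=m$. The tail form above is the one that their
proof establishes and their applications use.
\end{remark}

\section{Conclusion and limitations}

Theorem~\ref{thm} follows from its definitions, linearity of expectation and
\eqref{eq:beta}. Ties need no separate treatment, and the fully tied case is
what gives the marginals. Compared with the original proof, the perturbation,
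the urn theorem, the histograms and the counting lemma all disappear. The
saving over the classical rank argument is more modest, since that argument is
already short and shares ingredients with ours. The hypothesis is unchanged,
so multi-inputs that violate Assumption~\ref{ass} remain uncovered.

\appendix
\section{Proofs}\label{app:proofs}

All probabilities are conditional on $Y_{n+1}=y$.

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

\paragraph{Joint law.}
Let $Z_1,\dots,Z_N$ be the pairs $(S_i^y,U_i^y)$ followed by the pairs
$(S_{n+j}(y),U_j)$. They are exchangeable and almost surely distinct, and the
bracket in \eqref{eq:p} is $\one\{Z_{n_y+j}\preceq Z_i\}$. For each $m$-subset
$T$ of $[N]$, let $P^T$ be the trajectory obtained by sorting the numbers
\[
\tfrac1{n_y}\,\#\{i\notin T:\ Z_t\preceq Z_i\},\qquad t\in T.
\]
When $T$ consists of the last $m$ indices, $P^T=\vprd(y)$. By exchangeability,
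every $P^T$ has the law of $\vprd(y)$.

List the indices by decreasing $Z_i$. The numbers above are nondecreasing
along this list, so the $j$-th member of $T$ is preceded by $n_yP^T_j$
non-members and $j-1$ members. Hence, for $a\in A_{n_y,m}$, we have $P^T=a$ if
and only if $T$ occupies the positions $n_ya_1+1<\dots<n_ya_m+m$. These lie in
$[N]$, so exactly one $T$ does. Therefore
\[
1=\mathbb E\sum_T\one\{P^T=a\}=\binom Nm\,\Prob\bigl(\vprd(y)=a\bigr)
\]
for every $a\in A_{n_y,m}$, which proves (i).

\paragraph{Marginals.}
Constant scores satisfy Assumption~\ref{ass}, so by (i) we may set all the
scores to $0$ without changing the law of $\vprd(y)$. Then \eqref{eq:p} gives
\[
n_y\,\prd_{(j)}(y)=\#\{i\in[n_y]:\ U_i^y\ge V\},
\]
where $V$ is the $j$-th largest of $U_1,\dots,U_m$. Given $V$, this count is
binomial with parameters $n_y$ and $1-V$. By \eqref{eq:beta} applied to
$1-U_1,\dots,1-U_m$, we have $1-V\sim\Beta(j,m-j+1)$. This is (ii). \qed

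\subsection{Proof of Corollary~\ref{cor}}

If $k=0$, then $B_y=\beta=m$. Otherwise $1\le k\le n_y$, and $B_y$ counts the
$j$ for which at least $k$ calibration scores satisfy $S_i^y\ge S_{n+j}(y)$.
By \eqref{eq:p},
\[
B_y\ge B':=\#\{j\in[m]:\ n_y\,\prd_j(y)\ge k\},
\]
with equality in the absence of ties. Since $B'$ is a function of $\vprd(y)$,
we may again compute its law with all the scores set to $0$. Then
$B'=\#\{j: U_j\le W\}$, where $W$ is the $k$-th largest of
$U_1^y,\dots,U_{n_y}^y$. Given $W$, this count is binomial with parameters $m$
and $W$, and $W\sim\Beta(n_y+1-k,k)$ by \eqref{eq:beta}. So $B'$ has the law
of $\beta$. \qed

\end{document}
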